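# Robust algebraic multilevel preconditioning on uniformly refined simplicial meshes of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algebraic multilevel iteration preconditioner is constructed for continuous piecewise linear elements, scalar or vector valued, on the uniform refinements of a conforming simplicial mesh in any dimension $d\ge2$. The energy density may be any positive semidefinite quadratic form in the function and its gradient whose coefficients are constant on each coarse simplex. It is proved that the condition number is at most $2$ and that, for a fixed number of coarse simplices, the arithmetic work is linear. Neither bound depends on the coefficients, their jumps, or the shapes of the simplices. The main step is a coefficient-independent splitting of the pivot block into problems on surfaces. Uniform preconditioners of linear cost follow for the lowest order $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems on triangles of any shape. They also follow for $H(\mathrm{curl})$ on shape regular tetrahedra, provided that the mass tensor $\alpha$ and the scalar curl coefficient $\beta$ satisfy $h^2|\alpha|\lesssim\beta$.

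## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be partitioned by a conforming mesh $\mathcal T_1$ of $J$ simplices. Let $\mathcal T_n$, $n=2^L$, be the result of $L$ uniform refinements; it has $N=Jn^d$ elements. We study the discretization by continuous piecewise linear elements of the energy

$$a(u)=\sum_{K\in\mathcal T_1}\int_K Q_K(u,\nabla u),\qquad u:\Omega\to\mathbb R^r. \tag{1.1}$$

Each $Q_K$ is a positive semidefinite quadratic form with constant coefficients. Examples are anisotropic reaction–diffusion, linear elasticity with any Hooke tensor, and $\alpha\|u\|^2+\beta\|\mathcal Xu\|^2$ for any first-order operator $\mathcal X$ with constant coefficients.

The algebraic multilevel iteration (AMLI) of Axelsson and Vassilevski [5] has two ingredients. One is a bound for the constant $\gamma$ in the strengthened Cauchy–Bunyakowski–Schwarz inequality between a coarse space and its hierarchical complement. The other is a preconditioner for the matrix of that complement, the *pivot block*. Tomar [19], following [15], treated $\mathcal X=\mathrm{curl}$ on squares and $\mathcal X=\mathrm{div}$ on cubes with edge and face elements. He obtained $\gamma^2<3/8$ and $\gamma^2<1/2$ for all scalar $\alpha,\beta>0$. In that setting the pivot block is well conditioned after static condensation. Tensor coefficients and degenerate elements destroy this property.

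For linear elements the first ingredient is available in great generality. One has $\gamma^2\le3/4$ on triangles and $\gamma^2\le9/10$ on tetrahedra, for anisotropic diffusion and elasticity and for all element shapes [2, 7]. For scalar problems on triangles, Axelsson and Padiy [4] and Axelsson and Margenov [3] supplied the second ingredient; see also [14]. These are the closest earlier results. We know of no counterpart on general tetrahedra, even for scalar diffusion.

Other approaches give less in this setting. The robust $V$-cycle estimate in [10] requires anisotropy aligned with the grid, and [22] is a two-level result in the plane. Graph-based preconditioners [9] depend on the mesh quality. Spectral coarse spaces [17, 18] do not come with a linear bound on the work.

In this paper we prove the following.

1. The pivot block of (1.1) is uniformly preconditioned by an overlapping block Jacobi method. Its blocks are fixed $(d-1)$-dimensional surfaces of nodes, and the constants depend only on $d$ (Theorem 3.4).
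2. The full problem has a linear AMLI preconditioner with condition number at most $2$. It is built and applied in $C(d,r)(N+J^3n^{d-1/4})$ operations, which is $O(N)$ for fixed $J$ (Theorem 4.1). No ellipticity, angle condition or restriction on the jumps between coarse simplices is needed.
3. A uniform condition number at the same cost holds for lowest order $H(\mathrm{curl})$ and $H(\mathrm{div})$ elements on triangles of any shape, with tensor coefficients. It also holds for $H(\mathrm{curl})$ on shape regular tetrahedra when $\beta$ is scalar and $h^2|\alpha|\lesssim\beta$ (Theorem 5.1).

The difficulty is that one splitting must serve all coarse simplices at once, although each has its own directions of strong coupling. We encode a node as a periodic word in the coarse vertices. Monotone maps of the circle act on such words. They respect continuity between coarse simplices, and they turn the jumps of the gradient across one family of mesh planes into sums of jumps across the same family. An inclusion–exclusion formula for these maps gives the splitting.

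The description of refined simplices by words is due to Edelsbrunner and Grayson [11], and its cyclic symmetry is familiar in topology [8]. We also use polynomial stabilization on selected levels [20], auxiliary spaces [21], plain aggregation as in [16], and Hiptmair's correction in the space of gradients [12].

Section 2 describes the discretization and the words. Section 3 contains the AMLI step, the local analysis and the splittings. Section 4 gives the algorithm and the main result. Edge elements are treated in Section 5, and Section 6 concludes. Unless stated otherwise, $C$ depends only on $d$, and $C_m$ only on $d$ and $m$.

## 2. Finite element discretization

### 2.1. Linear elements on the refined mesh

Number the vertices of $\mathcal T_1$, and list the vertices $v_0,\dots,v_d$ of each $K\in\mathcal T_1$ in increasing order. For an integer $n\ge1$, a vector $x\in\mathbb R^{d+1}$ with

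$$x_0\le x_1\le\dots\le x_d\le x_{d+1}:=x_0+n \tag{2.1}$$

represents the point $n^{-1}\sum_{i=0}^d(x_{i+1}-x_i)v_i$ of $K$. Two vectors represent the same point exactly when they differ by a multiple of $\mathbf 1=(1,\dots,1)$. Let $X_n$ be the set of integer vectors satisfying (2.1). We write $e_0,\dots,e_d$ for the unit vectors and $e_I=\sum_{i\in I}e_i$.

The hyperplanes $x_i-x_j\in\mathbb Z$ cut $K$ into $n^d$ simplices of equal volume, whose vertices are represented by $X_n$. Together they form the conforming mesh $\mathcal T_n$. This is Freudenthal's subdivision, and for $n=2^L$ it is the result of $L$ regular refinements [6, 11]. If $m$ divides $n$, then $\mathcal T_n$ refines $\mathcal T_{n/m}$.

We use the standard description of its simplices. The integer vectors representing the vertices of a simplex form a lattice path whose steps are $e_0,\dots,e_d$ in some order, repeated periodically. Every such path in $X_n$ gives a simplex. Two simplices in $K$ share a facet exactly when their paths differ by the exchange of two consecutive steps in each period.

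Let $\Gamma$ be a possibly empty union of closed faces of $\mathcal T_1$. Let $V_n$ be the space of continuous $\mathbb R^r$-valued functions that are piecewise linear on $\mathcal T_n$ and vanish on $\Gamma$. Nodal interpolation onto $V_n$ is denoted by $\Pi_n$.

On $K$ we regard $u\in V_n$ as a function of $x$. If the path of a simplex $T$ has a step from $y$ to $y+e_i$, then $\partial_iu=u(y+e_i)-u(y)$ on $T$. These derivatives determine $\nabla u$. Hence there are matrices $B,C_0,\dots,C_d$, depending on $K$ and $n$, such that

$$a(u)=\sum_K\sum_{T\subset K}\frac1{|T|}\int_T|Bu+g_T(u)|^2,\qquad g_T(u)=\sum_{i=0}^dC_i\,\partial_iu|_T. \tag{2.2}$$

No property of these matrices will be used.

### 2.2. Lifted grid functions

Let $q\ge1$. For $K\in\mathcal T_1$ and $x\in X_q$, the *word* $w_K(x)$ is the $q$-periodic sequence of coarse vertices given by

$$w_K(x)(t)=v_i\quad\text{for integers } t\in[x_i,x_{i+1})+q\mathbb Z.$$

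Let $\mathcal U_q$ be the space of $\mathbb R^r$-valued functions on these words that vanish whenever the letters of the word span a face contained in $\Gamma$. We abbreviate $U(w_K(x))$ to $U(x)$ when $K$ is understood.

The letter frequencies of a word are the barycentric coordinates of its node, and the letters occur in a fixed cyclic order. Thus the words of one node are exactly the shifts of one word, even if they come from different coarse simplices. We therefore identify $V_q$ with the functions in $\mathcal U_q$ that satisfy $U(x+\mathbf 1)=U(x)$.

A *cell* is a pair $(x,I)$, where $I\subset\{0,\dots,d\}$ has one or two elements and all *corners* $x+e_{I'}$, $I'\subset I$, belong to $X_q$. Put

$$\Delta_IU(x)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}U(x+e_{I'}).$$

**Lemma 2.1.** *Let $\varphi:\mathbb Z\to\mathbb Z$ be nondecreasing, with $\varphi(t+q)=\varphi(t)+q'$, and let it act on vectors coordinatewise. If $U\in\mathcal U_{q'}$, then $U\circ\varphi\in\mathcal U_q$. For every cell $(x,I)$,*

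$$\Delta_I(U\circ\varphi)(x)=\sum_y\Delta_IU(y). \tag{2.3}$$

*The sum runs over the integer vectors with $y_k=\varphi(x_k)$ for $k\notin I$ and $\varphi(x_k)\le y_k<\varphi(x_k+1)$ for $k\in I$. Each such $(y,I)$ is a cell.*

*Proof.* Clearly $\varphi$ maps $X_q$ into $X_{q'}$. With $\psi(t)=\max\{s:\varphi(s)\le t\}$ we have $w_K(\varphi(x))=w_K(x)\circ\psi$. So the new word depends only on the old word and uses no new letter. This proves the first assertion.

Formula (2.3) is a telescoping sum over a segment or a rectangle. The corners of that segment or rectangle satisfy the convex constraints defining $X_{q'}$, and hence so do all its points. ∎

With the matrices in (2.2), set $D_{\{i\}}=B$ and $D_{\{i,j\}}=C_i-C_j$ for $i<j$. The *jump form* on $V_n$ is

$$\Lambda(u)=\sum_K\ \sum_{(x,I)\bmod\mathbf 1}|D_I\Delta_Iu(x)|^2. \tag{2.4}$$

We call the elements of $\mathbb Z_q=\mathbb Z/q\mathbb Z$ *sites*. For a positive weight $\omega$ on the sites, the corresponding form on $\mathcal U_q$ is

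$$\Lambda_\omega(U)=\sum_K\ \sum_{(x,I)\bmod q\mathbf 1}\ \Big(\prod_{k\notin I}\omega(x_k)\Big)|D_I\Delta_IU(x)|^2. \tag{2.5}$$

A vector $x$ *meets* a set of sites if one of its coordinates lies in that set modulo $q$. Let $\mathcal P$ be a family of at least two disjoint arcs of $\mathbb Z_q$, called *windows*. Define

$$E(q,\mathcal P)=\{U\in\mathcal U_q:\ U(x)=0\text{ unless }x\text{ meets every window}\}.$$

This space has a basis of functions supported on single words. Each window pins one coordinate, which leaves $\delta=d+1-|\mathcal P|$ coordinates free.

## 3. Algebraic multilevel iteration

### 3.1. The AMLI procedure

Let $a$ be any positive semidefinite form with matrix $A$. We call a symmetric matrix $P$ a *good inverse* for $a$ if

$$\tfrac12a(u)\le (Au)^TP(Au)\le a(u)\quad\text{for all }u.$$

Equivalently, modulo $\ker A$ the spectrum of $PA$ lies in $[1/2,1]$. The next lemma is a version of polynomial stabilization [5, 20]. Its point is that the number of coarse solves does not depend on $\kappa_1$.

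**Lemma 3.1.** *Let $a,a_0,a_1,a_2,\dots$ be finitely many positive semidefinite forms on finite-dimensional spaces $H,H_0,H_1,H_2,\dots$. Let $\iota_j:H_j\to H$ be linear, and let $\kappa_0,\kappa_1\ge1$. Assume that, for all $v_j\in H_j$,*

$$a(\iota_0v_0)\le a_0(v_0),\qquad a\Big(\sum_{j\ge1}\iota_jv_j\Big)\le\kappa_1\sum_{j\ge1}a_j(v_j). \tag{3.1}$$

*Assume also that every $u\in H$ can be written as $u=\sum_{j\ge0}\iota_jv_j$ with*

$$a_0(v_0)\le\kappa_0a(u),\qquad \sum_{j\ge1}a_j(v_j)\le\kappa_1a(u). \tag{3.2}$$

*Then good inverses $P_j$ for the $a_j$ yield a good inverse for $a$. One application of it uses $\nu\le7\sqrt{\kappa_0}$ applications of $P_0$, and $O(\nu\kappa_1^2)$ applications of $A$, the transfer maps and the other $P_j$.*

*Proof.* By (3.1), $\iota_j$ maps $\ker a_j$ into $\ker a$. We may therefore pass to quotient spaces and assume that all forms are definite. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $a$. Put $s=\lceil\kappa_1^2\rceil$ and

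$$\Theta_0=\iota_0P_0\iota_0^TA,\qquad S=\kappa_1^{-1}\sum_{j\ge1}\iota_jP_j\iota_j^TA,\qquad F=(1-S)^s,\qquad \Theta=\Theta_0+1-F.$$

These operators are self-adjoint. By (3.1), $0\le\Theta_0\le1$ and $0\le S\le1$, so $\Theta\le2$.

Split $u$ as in (3.2) and let $w=u-\iota_0v_0$, so that $\|w\|\le2\sqrt{\kappa_0}\|u\|$. For every $z$, the Cauchy–Schwarz inequality gives

$$(z,\iota_0v_0)^2\le2\kappa_0(\Theta_0z,z)\|u\|^2,\qquad (z,w)^2\le2\kappa_1^2(Sz,z)\|u\|^2.$$

Since $st(1-t)^{2s}\le1-(1-t)^s$ on $[0,1]$, we also have $s(SFu,Fu)\le((1-F)u,u)$. Inserting these bounds in

$$\|u\|^2=(u,\iota_0v_0)+((1-F)u,w)+(Fu,w)$$

gives

$$\|u\|\le\sqrt{2\kappa_0}\,(\Theta_0u,u)^{1/2}+(2+\sqrt2)\sqrt{\kappa_0}\,((1-F)u,u)^{1/2}.$$

Hence the spectrum of $\Theta$ lies in $[1/(14\kappa_0),2]$.

Let $p$ be the Chebyshev polynomial for this interval of degree $\nu=\lceil\sqrt{28\kappa_0}\rceil$, normalized by $p(0)=1$. Then $|p|\le1/3$ on the interval, so $\frac34(1-p(\Theta))$ has its spectrum in $[1/2,1]$. Expanding the polynomials shows that this operator equals $PA$, with $P$ symmetric and of the stated cost. ∎

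### 3.2. Local analysis

For a macro-element $G\in\mathcal T_{n/m}$, let $a_G$ be the energy on $G$. Let $\Lambda_G$ be the part of (2.4) that comes from the coarse simplex containing $G$ and from cells with all corners in $G$.

**Lemma 3.2.** *Let $m$ divide $n$, let $G\in\mathcal T_{n/m}$, and let $\Pi=\Pi_{n/m}$. Every continuous function $u$ on $G$ that is piecewise linear on $\mathcal T_n$ satisfies*

$$\Lambda_G(u)\le Ca_G(u),\qquad a_G(u-\Pi u)\le Cm^{d+1}\Lambda_G(u). \tag{3.3}$$

*In particular, $a_G(\Pi u)\le Cm^{d+1}a_G(u)$.*

*Proof.* The function $f_T=Bu+g_T(u)$ is affine on $T$. Its squared vertex values are therefore bounded by $C$ times its mean square.

Let $(x,I)$ be a cell in $G$. By convexity, $x$ and $x+e_I$ span an edge of some simplex $T\subset G$. If $I=\{i\}$, then $B\Delta_Iu(x)=f_T(x+e_i)-f_T(x)$. If $I=\{i,j\}$, the path of $T$ goes from $x$ to $x+e_I$ in two steps. Exchanging them gives a neighbor $T'\subset G$, and

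$$f_T(x)-f_{T'}(x)=g_T(u)-g_{T'}(u)=\pm(C_i-C_j)\Delta_Iu(x). \tag{3.4}$$

Each simplex is used at most $C$ times. This proves the first inequality.

For the second, put $\eta=(m\Lambda_G(u))^{1/2}$. A generic segment between two simplices of $G$ crosses at most $Cm$ mesh hyperplanes, one at a time and each only once. Thus (3.4) gives $|g_T(u)-g_{T'}(u)|\le C\eta$ for all $T,T'\subset G$. Likewise, any two nodes of $G$ are joined in $G$ by a simple path of at most $Cm$ steps $\pm e_i$. So $Bu$ varies by at most $C\eta$ on $G$, and $|B(u-\Pi u)|\le C\eta$.

It remains to compare the constant $g_G=\sum_iC_i\partial_i\Pi u$ with one $g_T(u)$. After translating and permuting the coordinates,

$$G=\{x_0\ge x_1\ge\dots\ge x_d\ge x_0-m\}.$$

To an increasing lattice path from $0$ to $m\mathbf 1$, assign the sum of $C_i(u(y+e_i)-u(y))$ over its steps. The step sequence $(0\,1\cdots d)^m$ gives $m\,g_{T_0}(u)$ for a corner simplex $T_0$. The sequence $0^m1^m\cdots d^m$ gives $m\,g_G$.

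Sort the first sequence into the second by exchanging adjacent steps $j,i$ with $j>i$. Such an exchange replaces a point $y+e_j$ by $y+e_i$. If $y$ and $y+e_i+e_j$ have nonincreasing coordinates, so does $y+e_i$. Hence the path stays in $G$.

Each exchange changes the sum by $\pm(C_i-C_j)\Delta_{\{i,j\}}u(y)$. A given occurrence of $i$ is exchanged with a given occurrence of $j$ at most once, and these occurrences are identified by $y_i$ and $y_j$. There are thus at most $Cm^2$ exchanges, and each cell modulo $\mathbf 1$ is used at most $m$ times. The Cauchy–Schwarz inequality yields

$$m\,|g_G-g_{T_0}(u)|\le(Cm^2)^{1/2}(m\Lambda_G(u))^{1/2}\le Cm\eta.$$

The integrand in (2.2) for $u-\Pi u$ is therefore at most $C\eta^2$ on each of the $m^d$ simplices of $G$. ∎

### 3.3. Hierarchical splitting

Let $n$ be even. In this subsection $c$ runs over the odd integers in $(0,n)$. Let $E_c$ be the space $E(n,\mathcal P)$ with the two windows $\{0\}$ and $\{c\}$. It carries the form $\Lambda_1$, which is (2.5) with $\omega\equiv1$. Define $\rho:\mathcal U_n\to V_n$ by

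$$(\rho U)(x)=\sum_{t\in\mathbb Z_n}U(x+t\mathbf 1).$$

**Lemma 3.3.** *For all $U_c\in E_c$,*

$$a\Big(\sum_c\rho U_c\Big)\le C\sum_c\Lambda_1(U_c). \tag{3.5}$$

*For every $u\in V_n$ there are $U_c\in E_c$ such that*

$$u-\Pi_{n/2}u=\sum_c\rho U_c,\qquad\sum_c\Lambda_1(U_c)\le Ca(u). \tag{3.6}$$

*Proof.* By definition,

$$\sum_c\Lambda_1(U_c)=\sum_K\sum_{(x,I)\bmod\mathbf 1}\ \sum_{c}\sum_{t\in\mathbb Z_n}|D_I\Delta_IU_c(x+t\mathbf 1)|^2. \tag{3.7}$$

The coordinates of the corners of a cell occupy at most $d+3$ sites. A term in (3.7) vanishes unless both $-t$ and $c-t$ are among them. So at most $(d+3)^2$ pairs $(c,t)$ contribute to each cell, and $v=\sum_c\rho U_c$ satisfies $\Lambda(v)\le C\sum_c\Lambda_1(U_c)$.

At a node of $\mathcal T_{n/2}$ all coordinates have the same parity, so $v$ vanishes there. Lemma 3.2 with $m=2$ now gives (3.5).

To prove (3.6), let $Z\subset\mathbb Z_n$, and let $\varphi_Z(t)$ equal $t-1$ if $t\bmod n\in Z$ and $t$ otherwise. This map is nondecreasing for every $Z$. Put

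$$u^Z=u\circ\varphi_Z,\qquad M_Y=\sum_{Z\subset Y}(-1)^{|Y\setminus Z|}u^Z\qquad(Y\subset\mathbb Z_n).$$

By Lemma 2.1 these functions belong to $\mathcal U_n$. They have three properties.

- Inclusion–exclusion gives $u^Z=\sum_{Y\subset Z}M_Y$.
- $M_Y(x)=0$ unless $x$ meets every site of $Y$, because otherwise the terms cancel in pairs.
- $M_Y(x+t\mathbf 1)=M_{Y-t}(x)$, because $u$ is shift invariant.

Shift invariance also gives $u^\emptyset=u^{\mathbb Z_n}=u$. Let $O$ be the set of indices $k$ for which $x_k$ is odd. Taking for $Z$ the odd sites and the even sites, we get

$$u^{\rm odd}(x)=u(x-e_O),\qquad u^{\rm even}(x)=u(x+e_O).$$

If $x$ is a node of $\mathcal T_{n/2}$, both values equal $u(x)$. Otherwise they are the values at the ends of the edge of $\mathcal T_{n/2}$ with midpoint $x$. Consequently

$$u-\Pi_{n/2}u=\tfrac12\big(u^\emptyset+u^{\mathbb Z_n}-u^{\rm odd}-u^{\rm even}\big)=\tfrac12\sum_{Y:\ k(Y)>0}M_Y, \tag{3.8}$$

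where $k(Y)$ is the number of ordered pairs of sites in $Y$ with odd difference.

Define

$$U_c=\frac12\sum_{Y\supset\{0,c\}}\frac{M_Y}{k(Y)}\in E_c.$$

Then

$$U_c(x+t\mathbf 1)=\frac12\sum_{Y\supset\{-t,\,c-t\}}\frac{M_Y(x)}{k(Y)}.$$

Summation over $c$ and $t$ counts each $Y$ exactly $k(Y)$ times. By (3.8), this proves the identity in (3.6).

Fix a cell $(x,I)$. Only subsets $Y$ of its at most $d+3$ occupied sites contribute to $\Delta_IU_c(x+t\mathbf 1)$. By (2.3), each $\Delta_Iu^Z(x)$ is a sum of at most four terms $\Delta_Iu(y)$ with $|y-x|_\infty\le1$. These terms have the same $K$ and the same $I$, and hence carry the same matrix $D_I$. It follows from (3.7) and Lemma 3.2 that $\sum_c\Lambda_1(U_c)\le C\Lambda(u)\le Ca(u)$. ∎

Let $\Sigma_c$ be the set of nodes of $\mathcal T_n$ at which some cyclically consecutive barycentric coordinates, relative to $\mathcal T_1$, add up to $c/n$. In a coarse tetrahedron, $\Sigma_c$ lies on at most twelve plane triangles and parallelograms. Let $V^c\subset V_n$ consist of the functions that vanish at all other nodes.

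**Theorem 3.4.** *Let $n$ be even and let $a$ be as in (1.1), with each $Q_K$ constant and positive semidefinite. Every $v\in V_n$ with $\Pi_{n/2}v=0$ satisfies*

$$C^{-1}a(v)\le\min\Big\{\sum_ca(v_c):\ v=\sum_cv_c,\ v_c\in V^c\Big\}\le Ca(v).$$

*Thus the additive Schwarz preconditioner for the pivot block, formed from its principal submatrices on the sets $\Sigma_c$ with $c$ odd, has a condition number (modulo the kernel) bounded in terms of $d$ alone.*

*Proof.* The vertices of a fine simplex meet at most $C$ of the sets $\Sigma_c$, which gives the lower bound. For the upper bound, apply (3.6) to $v$ and take $v_c=\rho U_c\in V^c$. Then apply (3.5) to each term separately. ∎

**Remark 3.5.** Blocks of this size are unavoidable for a block Jacobi method in the nodal basis. Take one coarse simplex, $r=1$, $\Gamma=\emptyset$, and diffusion only in the directions parallel to one facet. The function equal to $1$ on one odd mesh plane parallel to that facet, and to $0$ at all other nodes, lies in the pivot space and has zero energy. Every function of zero energy is constant on that plane. So a stable splitting needs a block that contains the whole plane.

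### 3.4. Splitting of the surface problems

The problems on $E_c$ must still be solved at linear cost. Fix $m\ge2$ and the matrices $D_I$. Consider any space $E=E(q,\mathcal P)$ whose windows have at most $m$ sites, with any positive weight $\omega$. Assume that $\delta=d+1-|\mathcal P|\ge1$.

Partition $\mathbb Z_q$ into arcs, called *aggregates*, as follows. Each site in a window or next to one is an aggregate by itself. Each remaining arc is cut into pieces of $m$ sites and at most one shorter piece. Call all these pieces $b_1,b_2,\dots$. The total number $q'$ of aggregates satisfies

$$q'\le q/m+(d+1)(m+3). \tag{3.9}$$

In each aggregate choose a *representative* site of largest weight. Let $\pi:\mathbb Z\to\mathbb Z$ number the aggregates consecutively, and let $\sigma$ send each number to the corresponding representative. Both maps are of the kind allowed in Lemma 2.1. Let $\omega'(t)$ be the total weight of aggregate $t$. We use the following spaces.

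- The coarse space is $H_0=E(q',\pi\mathcal P)$, with the form $\Lambda_{\omega'}$ and the map $\iota_0U'=U'\circ\pi$.
- For $j\ge1$, $H_j=E(q,\mathcal P\cup\{b_j\})$, with the form $\Lambda_\omega$ and the inclusion $\iota_j$.

**Lemma 3.6.** *These spaces satisfy (3.1) and (3.2) for $\Lambda_\omega$ on $E$, with $\kappa_0=(2m)^\delta$ and $\kappa_1=C_m$.*

*Proof.* Window sites are aggregates by themselves. Hence composition with $\pi$ maps $H_0$ into $E$, and composition with $\sigma$ maps $E$ into $H_0$.

By (2.3), $\Delta_I(U'\circ\pi)(x)$ equals $\Delta_IU'(\pi x)$ if every $x_k$, $k\in I$, is the last site of its aggregate. It vanishes otherwise. Summing over the remaining coordinates within their aggregates gives $\Lambda_\omega(U'\circ\pi)\le\Lambda_{\omega'}(U')$. The corners of a cell meet at most $d+3$ of the $b_j$, which gives the second inequality in (3.1).

Now let $U\in E$, and take $v_0=U\circ\sigma$. Apply (2.3) and the Cauchy–Schwarz inequality to a coarse cell $(y,I)$. Its contribution to $\Lambda_{\omega'}(v_0)$ is at most

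$$\prod_{k\notin I}\frac{\omega'(y_k)}{\omega(\sigma y_k)}\ \prod_{k\in I}\big(\sigma(y_k+1)-\sigma(y_k)\big) \tag{3.10}$$

times the contribution to $\Lambda_\omega(U)$ of the fine cells in (2.3). These sets of fine cells are disjoint for different coarse cells, since $\sigma$ is strictly increasing.

Each factor in (3.10) is at most $2m$. If $\Delta_Iv_0(y)\ne0$, some corner of the cell meets every window. This singles out $|\mathcal P|$ distinct indices $k$. Their factors equal $1$, because the window sites and their neighbors are aggregates by themselves. Therefore $\Lambda_{\omega'}(v_0)\le(2m)^\delta\Lambda_\omega(U)$.

Let $\varphi_j$ send all sites of each of $b_1,\dots,b_j$ to its representative and fix the other sites. Then $\varphi_0$ is the identity and the last $\varphi_j$ is $\sigma\pi$. The functions

$$v_j=U\circ\varphi_{j-1}-U\circ\varphi_j$$

add up to $U-\iota_0v_0$. Moreover $v_j\in H_j$, since $v_j(x)=0$ unless $x$ meets $b_j$ and every old window.

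For a given cell $(x,I)$, at most $d+3$ of the terms $\Delta_Iv_j(x)$ are nonzero. By (2.3), each is a signed sum of at most $2(2m)^2$ terms $\Delta_IU(y)$ with $|y-x|_\infty\le m$. By the choice of representatives, $\omega(x_k)\le\omega(y_k)$ for $k\notin I$. Summing over the cells gives $\sum_{j\ge1}\Lambda_\omega(v_j)\le C_m\Lambda_\omega(U)$. ∎

## 4. Algorithmic aspects

Let $m$ be a power of two, to be fixed in terms of $d$, and put $q_0=m(d+1)(m+3)$. The preconditioner is defined by two recursions. In a direct solve, a singular matrix is treated by a symmetric generalized inverse.

**Algorithm 1** (good inverse for $\Lambda_\omega$ on $E(q,\mathcal P)$).

1. If $\delta=0$ or $q\le q_0$, solve directly.
2. Otherwise form the spaces of Section 3.4, and call Algorithm 1 for each of them.
3. Combine the results as in Lemma 3.1.

**Algorithm 2** (good inverse for $a$ on $V_n$).

1. If $n<m$, solve directly.
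2. Otherwise call Algorithm 2 for $H_0=V_{n/m}$.
3. For $q=n,n/2,\dots,2n/m$ and each odd $c\in(0,q)$, call Algorithm 1 for the space $E_c$ of the mesh $\mathcal T_q$, with the matrices $D_I$ of that mesh. Its transfer map is $\rho$ followed by the inclusion $V_q\subset V_n$.
4. Combine the results as in Lemma 3.1.

We can now prove the main result.

**Theorem 4.1.** *Let $d\ge2$, let $\mathcal T_1$ be any conforming mesh of $J$ simplices, and let $n=2^L$ and $N=Jn^d$. Let $a$ be the form (1.1) on $V_n$, with any constant positive semidefinite $Q_K$ on each $K\in\mathcal T_1$. For a suitable $m=m(d)$, Algorithm 2 gives a symmetric linear operator $P$ such that, modulo $\ker A$, the spectrum of $PA$ lies in $[1/2,1]$. In exact arithmetic, building $P$ and applying it take at most*

$$C(d,r)\,\big(N+J^3n^{d-1/4}\big)$$

*operations. In particular, for fixed $J$, a consistent system $Au=f$ is solved to relative error $\varepsilon\le1/2$ in the energy seminorm in $O(N\log(1/\varepsilon))$ operations, uniformly in the $Q_K$ and in the shapes of the simplices.*

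*Proof.* Lemma 3.6 verifies the hypotheses of Lemma 3.1 for Algorithm 1. For Algorithm 2, write

$$u=\Pi_{n/m}u+\sum_q(1-\Pi_{q/2})\Pi_qu,$$

with $q$ as in step 3. By Lemma 3.2, all these interpolants have energy at most $Cm^{d+1}a(u)$. Applying Lemma 3.3 on each of the $\log_2m$ meshes gives (3.1) and (3.2), with $\kappa_0=Cm^{d+1}$ and $\kappa_1=C_m$.

The numbers of coarse calls in the two algorithms therefore satisfy

$$\nu_\delta\le7(2m)^{\delta/2},\qquad\nu\le Cm^{(d+1)/2}.$$

We have $\delta/2<\delta-1/4$ for $\delta\ge1$, and $(d+1)/2<d-1/4$ for $d\ge2$. So we can fix $m\ge4$ such that

$$\nu_\delta\,(2/m)^{\delta-1/4}\le\tfrac12\quad(1\le\delta\le d-1),\qquad \nu\,m^{-(d-1/4)}\le\tfrac12. \tag{4.1}$$

By (3.9), $q'\le2q/m$ whenever $q>q_0$. Both recursions thus terminate, and they return good inverses.

For the operation count, let $C$ depend on $d$ and $r$. Let $W_\delta(q)$ bound the cost of building or applying Algorithm 1. Modulo $q\mathbf 1$, at most $Cq^\delta$ vectors in $X_q$ meet all windows. Hence the dimension of $E(q,\mathcal P)$ and the number of nonzero entries of its matrix are at most $CJq^\delta$.

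If $\delta=0$, every word in the support contains all vertices of one coarse simplex. The matrix then consists of $J$ diagonal blocks of bounded order, and $W_0(q)\le CJ$. If $q\le q_0$, the direct solve costs at most $CJ^3$. In all other cases,

$$W_\delta(q)\le\nu_\delta\max_{q'\le 2q/m}W_\delta(q')+CqW_{\delta-1}(q)+CJq^\delta.$$

Induction on $\delta$ and then on $q$, using (4.1), gives

$$W_\delta(q)\le C\big(Jq^\delta+J^3q^{\delta-1/4}\big)\qquad(\delta\ge1).$$

Step 3 of Algorithm 2 involves at most $n$ problems, all with $\delta=d-1$. Their contributions are added on each mesh before prolongation, so all transfers together cost $CJn^d$. The cost $W(n)$ of Algorithm 2 thus satisfies

$$W(n)\le\nu W(n/m)+C\big(Jn^d+J^3n^{d-1/4}\big),$$

with $W(n)\le CJ^3$ for $n<m$. The asserted bound follows from (4.1).

Finally, each step of the iteration $u\leftarrow u+P(f-Au)$ at least halves the error in the energy seminorm. ∎

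**Remark 4.2.** All parameters of the method depend only on $d$, so no eigenvalue has to be estimated. The term with $J^3$ comes from direct solves of order $O(J)$. The constants in the proof are large, and we make no claim about running times. The theorem concerns the algebraic error only; for degenerate $Q_K$ the discretization itself may lock.

## 5. Problems in $H(\mathrm{curl})$ and $H(\mathrm{div})$

Let $d\in\{2,3\}$, and let $\mathrm N_n$ be the lowest order Nédélec space on $\mathcal T_n$ with zero tangential trace on $\Gamma$. Consider

$$a^{\rm curl}(u)=\sum_{K\in\mathcal T_1}\int_K\alpha_Ku\cdot u+\beta_K|\operatorname{curl}u|^2. \tag{5.1}$$

Here the $\alpha_K$ are constant symmetric positive semidefinite matrices, and the $\beta_K\ge0$ are constants. As in [12, 13], we use a nodal auxiliary space for the gradients.

**Theorem 5.1.** *For $n=2^L$, the form (5.1) on $\mathrm N_n$ has a symmetric linear preconditioner that is built and applied in $C(N+J^3n^{d-1/4})$ operations. Its condition number, modulo the kernel, is bounded as follows.*

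1. *If $d=2$, it is bounded by an absolute constant. The same holds for the lowest order Raviart–Thomas space, with $\operatorname{div}$ in place of $\operatorname{curl}$.*
2. *If $d=3$, suppose that every $K\in\mathcal T_1$ has diameter $H_K$ at most $\mu$ times its inradius, and that $(H_K/n)^2|\alpha_K|\le\mu\beta_K$. Then it is bounded in terms of $\mu$ alone.*

*Proof.* Pull $u|_K$ back to the reference simplex $\{0\le y_1\le\dots\le y_d\le1\}$ by the covariant transformation. There the simplices of each $\mathcal T_q$ are congruent and of size $1/q$. All norms below are $L^2$ norms in these coordinates.

The mass term becomes $\|L_Ku\|^2$ for a constant matrix $L_K$; put $\ell_K=|L_K|$. For $d=2$ the curl term equals $\hat\beta_K\|\operatorname{curl}u\|^2$ for some constant $\hat\beta_K$. For $d=3$ it is equivalent to this expression with $\hat\beta_K=\beta_K/H_K$, with constants depending on $\mu$. For a power of two $m$, to be fixed in terms of $d$, define

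$$b_n(u)=\sum_K\Big(\|L_Ku\|^2+\big(\hat\beta_K+\ell_K^2m^2/n^2\big)\|\operatorname{curl}u\|^2\Big).$$

If $d=2$, then $u=\text{const}+\frac12(\operatorname{curl}u)(y-y_T)^\perp$ on a fine triangle with centroid $y_T$. Hence $\ell_K^2n^{-2}\|\operatorname{curl}u\|^2\le C\|L_Ku\|^2$. If $d=3$, the hypotheses give $\ell_K^2/n^2\le C(\mu)\hat\beta_K$. In both cases $b_n$ is equivalent to (5.1) on $\mathrm N_n$, so it suffices to construct a good inverse for $b_n$.

For $n<m$ we solve directly. Otherwise we apply Lemma 3.1 with the following spaces.

- The coarse space is $\mathrm N_{n/m}$, with the form $b_{n/m}\ge b_n$.
- One auxiliary space is the scalar space $V_n$, with the map $\nabla$ and the form $\sum_K\|L_K\nabla p\|^2$. Theorem 4.1 supplies its good inverse.
- The other auxiliary spaces are the spans of the single edge basis functions of $\mathrm N_q$, $q=n,n/2,\dots,2n/m$, with the form $b_n$.

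Condition (3.1) holds with $\kappa_1=C_m$ by finite overlap. We turn to (3.2).

Let $R_q$ be the interpolation onto $\mathrm N_q$ that preserves edge integrals. Let $q$ be a power of two with $n/m\le q\le n$, and let $G\in\mathcal T_q$. By the discrete Poincaré inequality [1, Theorem 5.11] and scaling, every $u\in\mathrm N_n$ can be written on $G$ as

$$u=\nabla p+v,\qquad\|v\|_G\le C(m/n)\|\operatorname{curl}u\|_G,$$

where $p$ is continuous and piecewise linear on $\mathcal T_n$. We have $R_q\nabla p=\nabla\Pi_qp$, and Lemma 3.2 gives $\|L_K\nabla\Pi_qp\|_G^2\le Cm^{d+1}\|L_K\nabla p\|_G^2$.

An edge of $G$ contains at most $m$ fine edges, and a triangle of $G$ contains at most $m^2$ fine triangles. Expressing the norms through the degrees of freedom therefore gives

$$\|R_qv\|_G^2\le Cm^{d-1}\|v\|_G^2,\qquad\|\operatorname{curl}R_qu\|_G^2\le Cm^{d-2}\|\operatorname{curl}u\|_G^2.$$

The coefficient of the curl term in $b_{n/m}$ is at most $m^2$ times that in $b_n$. Together these estimates yield

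$$b_n(R_qu)\le b_{n/m}(R_qu)\le Cm^{d+1}b_n(u). \tag{5.2}$$

We take $R_{n/m}u$ as the coarse component. It remains to split each difference $w=R_qu-R_{q/2}u$, for $q\ge2n/m$.

The integral of $w$ over every edge of $\mathcal T_{q/2}$ is zero. Define $p\in V_q$ to be zero at the nodes of $\mathcal T_{q/2}$. At the midpoint of one of its edges, let $p$ be the integral of $w$ from either endpoint. Then $v=w-\nabla p$ has zero integral over both halves of each such edge.

Suppose $\operatorname{curl}v=0$ on some $G\in\mathcal T_{q/2}$. Then $v$ is the gradient of a piecewise linear function with equal values at all nodes of $G$, so $v=0$ on $G$. Equivalence of norms and scaling give $\|v\|_G\le Cq^{-1}\|\operatorname{curl}w\|_G$.

Expand $v=\sum_ev_e$ in the edge basis. Since $1/q\le m/n$, stability of that basis and the inverse inequality give

$$\sum_eb_n(v_e)+\sum_K\|L_K\nabla p\|^2\le Cb_n(w).$$

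Adding the potentials $p$ over the levels and using (5.2) proves (3.2), with $\kappa_0=Cm^{d+1}$ and $\kappa_1=C_m$.

The cost obeys the same recurrence as $W(n)$ in Theorem 4.1, and we fix $m$ as in the second condition of (4.1). For $d=2$, a rotation of the vector fields by a right angle gives the Raviart–Thomas case. ∎

## 6. Conclusion

For linear elements on a uniformly refined simplicial mesh, a linear-cost preconditioner with condition number at most $2$ exists as soon as the number of coarse simplices is fixed and the energy density is constant and positive semidefinite on each of them. This extends the planar scalar theory of [3, 4] to tetrahedra, to all higher dimensions and to systems. The identity (3.8) reduces the pivot block to surface problems, and these are solved by aggregation and a recursion in their dimension.

For lowest order edge and face elements, the same generality is reached on triangles. In three dimensions we have treated $H(\mathrm{curl})$ only under the hypotheses of Theorem 5.1. We have not treated $H(\mathrm{curl})$ on degenerate tetrahedra, or $H(\mathrm{div})$ on tetrahedra.
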